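# Learning to Reject with a Refitted Predictor: Application to Reliable Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reliable agnostic learning of halfspaces, where false positives must be nearly eliminated and the labels are otherwise arbitrary. For Gaussian inputs and a benchmark halfspace of mass at least $\alpha$, we give an algorithm with running time $d^{O(\log(1/\alpha))}\,\mathrm{poly}(1/\epsilon)$. This answers a question left open by Diakonikolas, Ren and Zarifis (2024), whose dependence on $1/\epsilon$ is quasi-polynomial for constant $\alpha$ and exponential in general. The algorithm is improper. It repeatedly fixes a linear predictor, learns a rejector for it with a convex surrogate loss, and fits a new predictor to that rejector. If the benchmark has false-positive rate $\beta>0$, the algorithm matches its coverage up to $\epsilon$ with false-positive rate $O(\beta)+\epsilon$. For halfspaces of constant bias, we also obtain polynomial time under every isotropic log-concave distribution.

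## 1 Introduction

A filter that decides which outputs of a model are shown to users can err in two ways. Withholding a correct output reduces coverage, while releasing an incorrect one may be unacceptable. This motivates learning an acceptance rule that releases almost no incorrect output and accepts as often as the best error-free rule in a reference family. Can this be done efficiently when that family consists of halfspaces?

Kalai, Kanade and Mansour (2012) formalized this problem as *reliable agnostic learning* and reduced it to agnostic learning. For halfspaces under the Gaussian distribution on $\mathbb R^d$, polynomial regression (Kalai, Klivans, Mansour and Servedio, 2008) then gives running time $d^{\mathrm{poly}(1/\epsilon)}$. Kanade and Thaler (2014) showed that one-sided polynomial approximations suffice for reliable learning. The best Gaussian bound we know of is that of Diakonikolas, Ren and Zarifis (2024):
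$$
d^{O(\log\min\{1/\alpha,\,1/\epsilon\})}\cdot\min\Big\{2^{\log(1/\epsilon)^{O(\log(1/\alpha))}},\ 2^{\mathrm{poly}(1/\epsilon)}\Big\},
$$
where $\alpha$ is the bias of the optimal halfspace. They also proved a statistical query lower bound of $d^{\Omega(\log(1/\alpha))}$. They left open whether the second factor can be replaced by $\mathrm{poly}(1/\epsilon)$. Their bound is superpolynomial even for a halfspace of mass $1/10$.

In the related problem of *conditional classification*, the benchmark may make errors. Huang and Juba (2025) obtained conditional error $\tilde O(\sqrt{\mathrm{opt}})$ with homogeneous halfspaces under Gaussian inputs. Huang and Juba (2025, 2026) also gave cryptographic hardness results for nearly exact minimization of such one-sided errors.

Our starting point is the two-step method of Mohri, Andor, Choi and Collins (2023). They hold a predictor fixed and learn a rejector from binary annotations, by minimizing a convex surrogate of the rejection loss (Chow, 1970; Cortes, DeSalvo and Mohri, 2016). Their rejector comes from a richer family than thresholds on the predictor's score. It can therefore contain information that the predictor lacks. Can that information be used to improve the predictor?

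We show that it can. With a suitable surrogate and rejection cost, the learned acceptance region nearly *contains* the benchmark halfspace. If the region has at least as much mass as the benchmark, we are done. Otherwise it nearly *equals* the benchmark, so it supplies labels with little noise, however noisy the original labels were. A predictor fitted to those labels halves our bound on the distance to the benchmark. Each round needs only constant relative accuracy, so the degree of the rejector does not grow with $1/\epsilon$.

Several ingredients come from earlier work. Linear programming over one-sided approximations follows Kanade and Thaler (2014). Localization to a band, and the localized hinge loss that we use for log-concave inputs, follow Awasthi, Balcan and Long (2017). Daniely (2015) used polynomial regression within a band to obtain an approximation scheme for agnostic learning. What we add is the containment bound and the resulting alternation, which together turn constant relative accuracy into additive accuracy $\epsilon$.

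Section 2 defines the problem, and Section 3 describes the algorithm. Section 4 introduces the surrogate loss and proves the containment bound. Section 5 gives the main guarantees, and Section 6 applies them to reliable learning and conditional classification.

## 2 Learning problem

Let $d\ge2$, and let $(x,a)$ be drawn from a distribution on $\mathbb R^d\times\{-1,+1\}$ with marginal $P$ on $x$. The label $a=-1$ means that accepting $x$ is an error. We assume nothing about the law of $a$ given $x$.

An *acceptance rule* $h\colon\mathbb R^d\to[0,1]$ accepts $x$ with probability $h(x)$. Its coverage and error are
$$
\operatorname{cov}(h)=\mathbb E[h(x)],\qquad \operatorname{err}(h)=\mathbb E[h(x)\,\mathbb I_{a=-1}].
$$
We identify sets with their indicator functions.

A *predictor* is an affine function $f(x)=w\cdot x-t$ with $\|w\|=1$, and its halfspace is $\{f>0\}$. The sets $\emptyset$ and $\mathbb R^d$ also count as halfspaces. For two predictors, let
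$$
\operatorname{dist}(f,f')=\max\{\|w-w'\|,\ |t-t'|\}.
$$

The learner receives i.i.d. examples and parameters $\alpha,\epsilon\in(0,1/2]$ and $\beta\in[0,1]$. The *benchmark* is an unknown halfspace $H^*$, fixed before sampling, with
$$
\mu:=P(H^*)\ge\alpha,\qquad \operatorname{err}(H^*)\le\beta .
$$
Unless $H^*=\mathbb R^d$, we write its predictor as $f^*(x)=w^*\cdot x-t^*$. We seek an efficiently computable rule $h$ such that, for a constant $C$,
$$
\operatorname{err}(h)\le C\beta+\epsilon,\qquad \operatorname{cov}(h)\ge\mu-\epsilon. \tag{1}
$$
Reliable learning corresponds to $\beta=0$.

**Computational model.** As is customary, we ignore the rounding of real inputs and treat linear and convex quadratic programs as solvable in polynomial time. Running times include the cost of drawing examples. We state the main guarantees with constant success probability, which repetition and validation can amplify.

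## 3 Learning methods

We describe two ways of building an acceptance rule from a fixed predictor $f$.

### 3.1 Confidence-based method

The simplest rule accepts $x$ when $f(x)$ exceeds a threshold. If $f$ is close to $f^*$, a high threshold avoids most errors at some cost in coverage. However, the accepted region has the same normal vector as $f$, so fitting a new predictor to it cannot improve that vector.

### 3.2 Iterated two-step method

A *rejector* is a function $r\colon\mathbb R^d\to\mathbb R$. It defines the rule $h_r=\min\{1,r_+\}$, where $r_+=\max\{r,0\}$.

Given a predictor $f$, a width $\sigma>0$ and a degree $k$, let $\mathcal R(f,\sigma,k)$ be the linear space of rejectors
$$
r(x)=\begin{cases}
p_1(x)/f(x)^2, & f(x)>\sigma,\\
p_2(x), & |f(x)|\le\sigma,\\
0, & f(x)<-\sigma,
\end{cases}
$$
where $p_1$ and $p_2$ are polynomials of degree at most $2$ and $k$, respectively. Its dimension is at most $(d+1)^2+(d+1)^k$.

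The algorithm uses two procedures. The procedure $\mathrm{Reject}$, defined in Section 4, learns an acceptance rule from a space of rejectors. The procedure $\mathrm{Refit}$, which we specify for each family of marginals, fits a predictor to the decisions of an acceptance rule. If the fit is a constant function, it returns an arbitrary predictor.

The parameters are an initial space $\mathcal R_0$, a degree $k$, and positive numbers $m,\theta_0,\eta,b,\bar\beta$. The number $m$ represents the density of $f^*(x)$ near zero. Set $f_0(x)=x_1$ and
$$
\theta_j=2^{-j}\theta_0,\qquad \xi_j=\eta m\theta_j,\qquad \lambda_j=\xi_j/\bar\beta .
$$
Let $J\ge0$ be the first index with $\theta_J\le\epsilon$. For $j=0,\dots,J$, using fresh examples in every call:

1. Learn $h_j=\mathrm{Reject}(\mathcal R_j,\lambda_j,\xi_j)$.
2. Fit $f_{j+1}=\mathrm{Refit}(h_j,f_j,\theta_j)$.
3. Set $\mathcal R_{j+1}=\mathcal R(f_{j+1},b\theta_{j+1},k)$.

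A final validation step selects a multiple of one of the rules $h_j$.

## 4 Surrogate rejection loss

With rejection cost $1/\lambda$, the expected rejection loss of $h$ is proportional to $1-\operatorname{cov}(h)+\lambda\operatorname{err}(h)$. We use the convex surrogate
$$
R_\lambda(r)=\mathbb E\big[(1-r(x))_++\lambda\,\mathbb I_{a=-1}\,r(x)_+\big].
$$
For a linear space $\mathcal R$ and a set $H$, define the *approximation gap*
$$
\Gamma(\mathcal R,H)=\inf\big\{\mathbb E[\mathbb I_H-g]:\ g\in\mathcal R,\ g\le\mathbb I_H\text{ everywhere}\big\}.
$$

The first inequality below is the containment bound. It applies to every set with small error and small gap, even one that is far from optimal for the rejection loss.

**Lemma 1.** *For any distribution, measurable set $H$, and $r\in\mathcal R$ with $R_\lambda(r)<\infty$, let*
$$
\Delta=R_\lambda(r)-\inf_{r'\in\mathcal R}R_\lambda(r')+\Gamma(\mathcal R,H)+\lambda\operatorname{err}(H).
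$$
*Then*
$$
\mathbb E[\mathbb I_H(1-h_r)]\le\Delta,\qquad \lambda\operatorname{err}(h_r)\le\operatorname{cov}(h_r)-P(H)+\Delta .
$$

*Proof.* Fix $g\in\mathcal R$ with $g\le\mathbb I_H$. Since $(1-r)_+-(-r)_+=1-h_r$, we have pointwise
$$
(1-r-g)_+\le(1-r-\mathbb I_H)_++(\mathbb I_H-g)=(1-r)_+-\mathbb I_H(1-h_r)+(\mathbb I_H-g).
$$
Also $(r+g)_+\le r_++\mathbb I_H$. Hence
$$
R_\lambda(r+g)\le R_\lambda(r)-\mathbb E[\mathbb I_H(1-h_r)]+\mathbb E[\mathbb I_H-g]+\lambda\operatorname{err}(H).
$$
Because $r+g\in\mathcal R$, taking the infimum over $g$ gives the first inequality.

For the second, note that $(1-r)_+\ge1-h_r$, $r_+\ge h_r$ and $g_+\le\mathbb I_H$. Therefore
$$
R_\lambda(r)\ge1-\operatorname{cov}(h_r)+\lambda\operatorname{err}(h_r),\qquad
R_\lambda(g)\le1-P(H)+\mathbb E[\mathbb I_H-g]+\lambda\operatorname{err}(H).
$$
Combine these with $\inf_{\mathcal R}R_\lambda\le R_\lambda(g)$ and take the infimum over $g$. ∎

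The procedure $\mathrm{Reject}$ draws $M$ independent samples of size $n$. On each it minimizes the empirical surrogate loss over $\mathcal R$, which is a linear program. It returns the average of the $M$ acceptance rules.

**Proposition 2.** *Let $\mathcal R$ have an efficiently computable basis of size $N$, and fix a measurable set $H$. In time $\mathrm{poly}(d,N,\lambda,1/\xi,\log(1/\delta))$, the procedure $\mathrm{Reject}(\mathcal R,\lambda,\xi)$ returns $h$ such that, with probability at least $1-\delta$,*
$$
\mathbb E[\mathbb I_H(1-h)]\le\Delta,\qquad \lambda\operatorname{err}(h)\le\operatorname{cov}(h)-P(H)+\Delta,
$$
*where $\Delta=\Gamma(\mathcal R,H)+\lambda\operatorname{err}(H)+\xi$.*

*Proof.* The sets $\{r>u\}$, with $r\in\mathcal R$ and $u\in\mathbb R$, have VC dimension at most $N+1$. The same holds after intersecting them with $H$ or with $\{a=-1\}$. We have $h_r=\int_0^1\mathbb I_{r>u}\,du$. Thus the expected uniform deviation between empirical and true values is $O(\sqrt{(N+1)/n})$ for each of $\operatorname{cov}(h_r)$, $\operatorname{err}(h_r)$ and $\mathbb E[\mathbb I_Hh_r]$.

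Apply Lemma 1 to the empirical distribution and its minimizer $r$. The empirical values of $P(H)$ and $\operatorname{err}(H)$ are unbiased. The empirical gap is an infimum of empirical means, so its expectation is at most $\Gamma(\mathcal R,H)$. Hence both
$$
\mathbb E[\mathbb I_H(1-h_r)]\quad\text{and}\quad\lambda\operatorname{err}(h_r)-\operatorname{cov}(h_r)+P(H)
$$
have expectation over the sample at most $\Delta-\xi/2$, for a suitable $n=O((1+\lambda)^2(N+1)/\xi^2)$.

Both quantities are affine in the rule and lie in intervals of length at most $1+\lambda$. Hoeffding's inequality with $M=O((1+\lambda)^2\xi^{-2}\log(2/\delta))$ gives the result. ∎

## 5 Coverage bound

In this section we bound the approximation gaps, analyze the iteration, and derive the main theorems.

### 5.1 Preliminaries

Let $\varphi$ be the density of a standard normal variable $Z$. We use four published results.

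**(F1) Agnostic learning** (Diakonikolas, Kontonis, Tzamos and Zarifis, 2022; see also Diakonikolas, Kane and Stewart, 2018). There is an absolute constant $C_0$ with the following property. For standard Gaussian inputs and arbitrary labels, one can find, in time $\mathrm{poly}(d,1/\xi,1/\delta)$ and with probability at least $1-\delta$, a halfspace with classification error at most $C_0\,\mathrm{opt}+\xi$. Here $\mathrm{opt}$ is the least error of a halfspace, not necessarily homogeneous.

**(F2) Markov–Stieltjes polynomials** (Szegő, 1975, §3.41–3.411). Let $z_1<\dots<z_n$ be the zeros of the Hermite polynomial $\mathrm{He}_n$, orthogonal with respect to $\varphi$. For each $i<n$, there is a polynomial $q$ of degree at most $2n-2$ such that $q(z)\le\mathbb I_{z>z_i}$ for all $z$ and $\mathbb E[q(Z)]\ge\Pr[Z>z_{i+1}]$.

**(F3) Bernstein's weighted approximation theorem** (see Lubinsky, 2007). For every bounded continuous $\psi\colon\mathbb R\to\mathbb R$ and every $\kappa>0$, there is a polynomial $p$ such that $|\psi(z)-p(z)|\le\kappa e^{|z|}$ for all $z$.

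**(F4) Log-concave marginals** (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009). There is an absolute constant $C_1$ such that every two-dimensional marginal of an isotropic log-concave distribution has a log-concave density that is at most $C_1e^{-\|y\|/C_1}$ everywhere and at least $1/C_1$ on $\{\|y\|\le1/9\}$.

### 5.2 Approximation gaps

The first lemma handles the initial Gaussian round, when no good predictor is available. The second handles rounds with a fixed predictor near $f^*$. Both are proved in the appendix.

**Lemma 3.** *Let $P$ be standard Gaussian, $t^*\ge0$, and $\sqrt n\ge3(1+t^*)$. The space $\mathcal P_{2n}$ of polynomials of degree at most $2n$ satisfies*
$$
\Gamma(\mathcal P_{2n},H^*)\le9\varphi(t^*)/\sqrt n .
$$

**Lemma 4.** *For all $L\ge1$ and $\eta\in(0,1)$, there are $b\ge1$ and $k$, depending only on $L$ and $\eta$, with the following property. Let $f$ be a predictor, let $m,\theta>0$, and put $G=(f-f^*)/\theta$. Suppose that, for both $F=f$ and $F=f^*$,*
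$$
\mathbb E\big[e^{|G|/L}\,\mathbb I_{F\in I}\big]\le Lm\,|I|\quad\text{for every interval }I\subseteq[-b\theta,\infty). \tag{2}
$$
*Then*
$$
\Gamma(\mathcal R(f,b\theta,k),H^*)\le\eta m\theta,\qquad P(f\ge-b\theta)-\mu\le3Lb\,m\theta .
$$

The gap in Lemma 4 is proportional to $\theta$, while the degree does not depend on $\theta$.

### 5.3 Improving the predictor

Let $\operatorname{supp}\mathcal R$ be the set of points at which some element of $\mathcal R$ is nonzero. Given a constant $K>0$, call $\mathcal R$ *$\theta$-adequate* if
$$
\Gamma(\mathcal R,H^*)\le\eta m\theta,\qquad \min\{\mu,\ P(\operatorname{supp}\mathcal R)-\mu\}\le Km\theta .
$$

**Proposition 5.** *Let $m\le1$, $\eta\le1/6$ and $\bar\beta\ge\beta$, and run $\mathrm{Reject}$ with failure probability $\delta$. Assume the following.*

* **(A)** *$\mathcal R_0$ is $\theta_0$-adequate.*
* **(B)** *$\mathcal R(f,b\theta,k)$ is $\theta$-adequate whenever $\operatorname{dist}(f,f^*)\le\theta\le\theta_0$.*
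* **(C)** *If $\mathbb E|h_j-\mathbb I_{H^*}|\le6\eta m\theta_j$, and either $j=0$ or $\operatorname{dist}(f_j,f^*)\le\theta_j$, then $\operatorname{dist}(f_{j+1},f^*)\le\theta_j/2$ with probability at least $1-\delta$.*

*Put $C=(K+1)/\eta$. With probability at least $1-2(J+1)\delta$, there are $j\le J$ and $\kappa\in[0,1]$ such that*
$$
\operatorname{err}(\kappa h_j)\le C\bar\beta,\qquad \operatorname{cov}(\kappa h_j)\ge\mu-\epsilon/2 .
$$

*Proof.* By a union bound, we may assume that every call whose hypotheses hold succeeds. Suppose that $\mathcal R_j$ is $\theta_j$-adequate, as it is for $j=0$. Since $\lambda_j\operatorname{err}(H^*)\le\xi_j$, Proposition 2 gives
$$
\mathbb E[\mathbb I_{H^*}(1-h_j)]\le3\xi_j,\qquad \lambda_j\operatorname{err}(h_j)\le\operatorname{cov}(h_j)-\mu+3\xi_j. \tag{3}
$$

Let $\kappa=\min\{1,\mu/\operatorname{cov}(h_j)\}$. The number $\kappa(\operatorname{cov}(h_j)-\mu)_+$ is at most $\mu$. It is also at most $(P(\operatorname{supp}\mathcal R_j)-\mu)_+$, since $h_j$ vanishes outside that support. Therefore
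$$
\lambda_j\operatorname{err}(\kappa h_j)\le Km\theta_j+3\xi_j\le(K+1)m\theta_j,
$$
that is, $\operatorname{err}(\kappa h_j)\le C\bar\beta$. There are now three cases.

If $\operatorname{cov}(h_j)\ge\mu$, then $\operatorname{cov}(\kappa h_j)=\mu$ and we are done.

If $\operatorname{cov}(h_j)<\mu$ and $j=J$, then $\kappa=1$. By (3), $\operatorname{cov}(h_J)\ge\mu-3\xi_J\ge\mu-\epsilon/2$, and we are again done.

If $\operatorname{cov}(h_j)<\mu$ and $j<J$, then
$$
\mathbb E|h_j-\mathbb I_{H^*}|=\operatorname{cov}(h_j)-\mu+2\,\mathbb E[\mathbb I_{H^*}(1-h_j)]\le6\xi_j .
$$
By (C), $\operatorname{dist}(f_{j+1},f^*)\le\theta_{j+1}$. By (B), $\mathcal R_{j+1}$ is $\theta_{j+1}$-adequate, and the argument continues with $j+1$. ∎

From now on we set $\bar\beta=\beta+\epsilon/(2C)$ and $\delta=1/(40(J+1))$. The algorithm need not know which round is good, because validation suffices.

**Lemma 6.** *Given a list of acceptance rules, a validation step using polynomially many examples and evaluations in $1/\epsilon$ and the list size returns a rule $h$ such that, with probability at least $19/20$:*

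1. *$\operatorname{err}(h)\le C\beta+\epsilon$;*
2. *if some listed $h'$ and some $\kappa\in[0,1]$ satisfy $\operatorname{err}(\kappa h')\le C\beta+\epsilon/2$ and $\operatorname{cov}(\kappa h')\ge\mu-\epsilon/2$, then $\operatorname{cov}(h)\ge\mu-\epsilon$.*

*Proof.* Compute estimates $\hat e_i$ and $\hat c_i$ of the error and coverage of each listed rule $h_i$, all accurate to $\epsilon/4$. Put
$$
\kappa_i=\min\Big\{1,\ \frac{C\beta+\epsilon}{\hat e_i+\epsilon/4}\Big\},
$$
and return the rule $\kappa_ih_i$ that maximizes $\kappa_i\hat c_i$. Every $\kappa_ih_i$ satisfies the error bound.

For $h_i=h'$ we have $\kappa(\hat e_i+\epsilon/4)\le\operatorname{err}(\kappa h')+\epsilon/2\le C\beta+\epsilon$, so $\kappa_i\ge\kappa$. Comparing estimated coverages in place of true ones loses at most a further $\epsilon/2$. ∎

### 5.4 Bound

It remains to verify (A), (B) and (C). For Gaussian inputs we need the following estimates, proved in the appendix.

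**Lemma 7.** *Let $P$ be standard Gaussian, $t^*\ge0$, $s\ge1+t^*$, and $m\le\varphi(t^*)\le2m$. Let $b\ge1$ and $0<\theta\le1/(bs)$.*

1. *If $\operatorname{dist}(f,f^*)\le\theta$, then (2) holds with $L=500$.*
2. *If a halfspace $H$ satisfies $P(H\triangle H^*)\le m\theta/400$, then $H=\{f>0\}$ for a predictor $f$ with $\operatorname{dist}(f,f^*)\le\theta$.*

**Theorem 8.** *There are an absolute constant $C$ and an algorithm with running time*
$$
d^{O(\log(1/\alpha))}\,\mathrm{poly}(1/\epsilon)
$$
*such that, if $P$ is standard Gaussian, then for every benchmark $H^*$ the output satisfies (1) with probability at least $9/10$. The error bound in (1) holds even if no benchmark exists.*

*Proof.* **The algorithm.** Set $L=500$ and $\eta=1/(9600(C_0+1))$. Take $b$ and $k$ from Lemma 4, and let $K=3Lb$. These numbers, and hence $C=(K+1)/\eta$, are absolute constants.

Run the iteration for every power of two $m\in[\alpha/6,1]$ and every integer $s$ with $1\le s\le2+\sqrt{2\log(1/\alpha)}$, using
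$$
\theta_0=\frac1{bs},\qquad \mathcal R_0=\mathcal P_{2n},\qquad n=\lceil(18bs/\eta)^2\rceil .
$$
In round $j$, $\mathrm{Refit}$ labels each fresh input $x$ positive with probability $h_j(x)$. It then applies (F1) with additive accuracy $m\theta_j/1600$.

We add one more candidate. On a fresh sample, minimize $\|v\|^2$ subject to $v\cdot x_i\le-1$ for every negative example $x_i$. If this program is feasible, add the set $\{v\cdot x>-1\}$. Finally, apply Lemma 6 to all candidates. It suffices to show that, with probability at least $19/20$, some candidate meets the condition in its second part.

**The case $\mu>1/2$.** If $H^*=\mathbb R^d$, then $\Pr[a=-1]\le\beta$ and the constant rule $1$ meets the condition, so we include that rule among the candidates.

Now let $t^*<0$ and $\beta=0$. The vector $w^*/|t^*|$ is almost surely feasible, so the additional candidate has Gaussian mass at least $\mu$. It contains no negative example of the sample. By the VC bound for halfspaces, its error is at most $\epsilon/2$ for a sample of size $\mathrm{poly}(d/\epsilon)$. The remaining case, $t^*<0$ and $\beta>0$, uses further candidates, given in Appendix A.4.

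**The case $\mu\le1/2$.** Here $t^*\ge0$ and $\alpha\le\mu\le e^{-(t^*)^2/2}$. Thus $t^*\le\sqrt{2\log(1/\alpha)}$ and $\varphi(t^*)\ge\alpha/3$. One of the runs therefore has
$$
m\le\varphi(t^*)\le2m,\qquad 1+t^*\le s\le2+t^* .
$$
We check the hypotheses of Proposition 5 for that run.

For (A), Lemma 3 gives $\Gamma(\mathcal R_0,H^*)\le18m/\sqrt n\le\eta m\theta_0$. The standard Gaussian tail bounds give
$$
\mu\le\varphi(t^*)\min\Big\{\sqrt{\pi/2},\ \frac1{t^*}\Big\}\le\frac{4\varphi(t^*)}{2+t^*}\le\frac{8m}s\le Km\theta_0 .
$$

Condition (B) follows from Lemma 7(1) and Lemma 4.

For (C), the classification error of $H^*$ on the generated labels is $\mathbb E|h_j-\mathbb I_{H^*}|\le6\eta m\theta_j$. By (F1) and the triangle inequality, the fitted halfspace $H$ satisfies
$$
P(H\triangle H^*)\le6(C_0+1)\eta m\theta_j+\frac{m\theta_j}{1600}=\frac{m\theta_j}{800}.
$$
Lemma 7(2), applied with $\theta=\theta_j/2$, gives (C).

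**Running time.** Since $n=O(\log(1/\alpha))$, the initial space has dimension $d^{O(\log(1/\alpha))}$. All later spaces have dimension $d^{O(1)}$. The number of calls and all the values $\lambda_j$, $1/\xi_j$ and $1/\delta$ are at most $\mathrm{poly}(1/(\alpha\epsilon))$. Powers of $1/\alpha$ are absorbed in $d^{O(\log(1/\alpha))}$. ∎

The iteration does not depend on rotational symmetry. Appendix A.5 proves the following extension, in which the learner need not know $P$.

**Theorem 9.** *For every $\alpha\in(0,1/2]$, there are constants $C_\alpha,k_\alpha$ and an algorithm with running time $d^{k_\alpha}\,\mathrm{poly}(1/\epsilon)$ such that the following holds. If $P$ is isotropic log-concave and the benchmark has $\mu\in[\alpha,1-\alpha]$, then the output satisfies (1) with $C=C_\alpha$, with probability at least $9/10$.*

In both theorems, the degree of the polynomial in $1/\epsilon$ is an absolute constant.

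## 6 Reliable learning task

### 6.1 Definition

The false-positive rate of a set $A$ is $\operatorname{err}(A)$. Its false-negative rate is
$$
\operatorname{fn}(A)=\Pr[x\notin A,\ a=+1]=\Pr[a=+1]-P(A)+\operatorname{err}(A). \tag{4}
$$
Let $H^*$ minimize the false-negative rate among halfspaces with no false positives. A *reliable learner* must return a set $A$ with $\operatorname{err}(A)\le\epsilon$ and $\operatorname{fn}(A)\le\operatorname{fn}(H^*)+\epsilon$ (Kalai, Kanade and Mansour, 2012).

### 6.2 Guarantees

**Corollary 10.** *Under the standard Gaussian marginal, given a lower bound $\alpha$ on $P(H^*)$, halfspaces can be learned reliably in time*
$$
d^{O(\log\min\{1/\alpha,\,1/\epsilon\})}\,\mathrm{poly}(1/\epsilon).
$$
*With no such bound, time $d^{O(\log(1/\epsilon))}$ suffices. Under an isotropic log-concave marginal with $P(H^*)\in[\alpha,1-\alpha]$, time $d^{k_\alpha}\,\mathrm{poly}(1/\epsilon)$ suffices.*

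*Proof.* Apply Theorem 8 or Theorem 9 with $\beta=0$ and accuracy $\epsilon^2/16$, and return $A=\{h>\epsilon/4\}$. Then
$$
\operatorname{err}(A)\le\frac4\epsilon\operatorname{err}(h)\le\frac\epsilon4,\qquad P(A)\ge\operatorname{cov}(h)-\frac\epsilon4\ge\mu-\frac\epsilon2 .
$$
The false-negative bound follows from (4).

In the Gaussian case we may replace $\alpha$ by $\max\{\alpha,\epsilon\}$. Indeed, if $P(H^*)<\epsilon$, then every set satisfies $\operatorname{fn}(A)\le\Pr[a=+1]\le\operatorname{fn}(H^*)+\epsilon$, and the error bound holds regardless. ∎

The exponent of $d$ in the Gaussian bound matches, up to a constant factor, the statistical query lower bound of Diakonikolas, Ren and Zarifis (2024).

For conditional classification, let $a$ indicate whether a given classifier is correct on $x$. Then $\operatorname{err}(h)/\operatorname{cov}(h)$ is its error rate on accepted inputs.

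**Corollary 11.** *Let $P$ be standard Gaussian, and let $\mathrm{opt}$ be the infimum of $\operatorname{err}(H)/P(H)$ over halfspaces of mass at least $\alpha$. In time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$, one can find, with probability at least $4/5$, a rule $h$ such that*
$$
\operatorname{cov}(h)\ge\alpha-\epsilon,\qquad \operatorname{err}(h)/\operatorname{cov}(h)\le C\,\mathrm{opt}+\epsilon .
$$

*Proof.* Let $\zeta$ be a small constant multiple of $\alpha\epsilon/C$, and fix $H^*$ whose ratio is at most $\mathrm{opt}+\zeta$. Run Theorem 8 with accuracy $\zeta$ for each $\beta$ in a grid of mesh at most $\zeta$ on $[0,1]$. With probability at least $9/10$, one run has coverage at least $P(H^*)-\zeta$ and error at most $C\operatorname{err}(H^*)+(C+1)\zeta$.

Estimate all errors and coverages within $\zeta$. Among the rules with estimated coverage at least $\alpha-2\zeta$, return the one with the smallest estimated ratio. All denominators are at least $\alpha/2$, so these perturbations change each ratio by $O(C\zeta/\alpha)$. ∎

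## 7 Conclusion

We showed that a rejector learned for a fixed linear predictor either solves the reliable learning problem or provides the labels needed to improve that predictor. This gives: (1) a reliable learner for Gaussian halfspaces with running time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$; (2) a constant-factor guarantee on false positives, with only an additive $\epsilon$ loss of coverage, when the benchmark makes errors; and (3) polynomial-time learning of halfspaces of constant bias under all isotropic log-concave marginals.

Our hypotheses are not halfspaces, whereas those of Diakonikolas, Ren and Zarifis (2024) and Huang and Juba (2025) are. We do not know whether a proper learner can attain the same bounds. The constants arising from Lemma 4 are also very large, and we make no claim of practical efficiency.

## References

P. Awasthi, M.-F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

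C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

C. Cortes, G. DeSalvo and M. Mohri. Learning with rejection. *ALT*, 2016.

A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.

I. Diakonikolas, D. M. Kane and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning general halfspaces with adversarial label noise via online gradient descent. *ICML*, 2022.

I. Diakonikolas, L. Ren and N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. *NeurIPS*, 2024.

J. Huang and B. Juba. Distribution-specific agnostic conditional classification with halfspaces. *ICLR*, 2025.

J. Huang and B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.

A. T. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 2012.

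A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

A. R. Klivans, P. M. Long and A. K. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, 2007.

C. Mohri, D. Andor, E. Choi and M. Collins. Learning to reject with a fixed predictor: Application to decontextualization. arXiv:2301.09044, 2023.

A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

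G. Szegő. *Orthogonal Polynomials*, fourth edition. American Mathematical Society, 1975.

## Appendix A: Coverage bound proof

### A.1 Approximation gap without a predictor

*Proof of Lemma 3.* The function $u(z)=\mathrm{He}_n(z)e^{-z^2/4}$ satisfies
$$
u''+(n+\tfrac12-z^2/4)\,u=0 .
$$
On $[-\sqrt{2n},\sqrt{2n}]$ the coefficient exceeds $n/2$. By Sturm's comparison theorem, every closed subinterval of length $\pi\sqrt{2/n}<4.5/\sqrt n$ contains a zero of $\mathrm{He}_n$.

The interval $[t^*,t^*+9/\sqrt n]$ lies in this range, so it contains two consecutive zeros $z_i<z_{i+1}$. Take $q$ from (F2) and let $g(x)=q(w^*\cdot x)$. Then $g\le\mathbb I_{H^*}$ and
$$
\mathbb E[\mathbb I_{H^*}-g]\le\Pr[t^*<Z\le z_{i+1}]\le9\varphi(t^*)/\sqrt n .\qquad∎
$$

### A.2 Approximation gap with a fixed predictor

We first derive a one-sided form of (F3).

**Lemma 12.** *For every $\kappa>0$, there is a polynomial $q$ such that, for all real $z$,*
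$$
0\le\mathbb I_{z>0}-q(z)\le\mathbb I_{0<z\le\kappa}+\kappa e^{|z|}.
$$

*Proof.* Let $\psi(z)=\min\{1,z_+/\kappa\}$, and choose a polynomial $p$ with $|\psi-p|\le(\kappa/5)e^{|z|}$. The polynomials $Q_n(z)=\sum_{i=0}^nz^{2i}/(2i)!$ increase to $\cosh z$, uniformly on compact sets.

Fix $n_0\ge1$ with $2n_0>\deg p$. Outside some compact interval, $(4\kappa/5)Q_{n_0}\ge|\psi-p|$. On that interval, $4Q_n\ge e^{|z|}$ for all large $n$. Thus $(4\kappa/5)Q_n\ge|\psi-p|$ everywhere for some $n\ge n_0$.

The polynomial $q=p-(4\kappa/5)Q_n$ satisfies $0\le\psi-q\le\kappa e^{|z|}$. Finally, $0\le\mathbb I_{z>0}-\psi\le\mathbb I_{0<z\le\kappa}$. ∎

*Proof of Lemma 4.* Set
$$
b=\frac{8L^3}\eta,\qquad \sigma=b\theta,\qquad \kappa=\frac{\eta}{2(L^2+2Lbe^b)}.
$$
Let $q$ be given by Lemma 12, and let $k$ be its degree. Define $g\in\mathcal R(f,\sigma,k)$ by
$$
g=\begin{cases}
1-(f-f^*)^2/f^2,& f>\sigma,\\
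q\big(f^*/(L\theta)\big),& |f|\le\sigma,\\
0,& f<-\sigma .
\end{cases}
$$
If $f>\sigma$ and $f^*\le0$, then $f-f^*\ge f$, so $g\le0$. It follows that $g\le\mathbb I_{H^*}$ in all three regions.

Since $G^2\le2L^2e^{|G|/L}$, condition (2) implies that, for $F\in\{f,f^*\}$ and measurable $\chi\ge0$,
$$
\mathbb E\big[G^2\chi(F)\,\mathbb I_{F>0}\big]\le2L^3m\int_0^\infty\chi(z)\,dz. \tag{5}
$$
We bound the contribution of each region to $\mathbb E[\mathbb I_{H^*}-g]$.

*Above the band*, $\mathbb I_{H^*}-g\le\theta^2G^2/f^2$. By (5), the contribution is at most $2L^3m\theta^2/\sigma=\eta m\theta/4$. The same computation gives $P(f>\sigma,\ f^*\le0)\le\eta m\theta/4$.

*Below the band*, only points with $f^*>0$ contribute, and they satisfy $\theta|G|\ge f^*+\sigma$. By (5), their probability is at most
$$
\mathbb E\Big[\frac{\theta^2G^2}{(f^*+\sigma)^2}\,\mathbb I_{f^*>0}\Big]\le\frac{\eta m\theta}4 .
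$$

*Within the band*, $|f^*|/(L\theta)\le b+|G|/L$. By Lemma 12 and (2), the contribution is at most
$$
P(0<f^*\le\kappa L\theta)+\kappa e^b\,\mathbb E\big[e^{|G|/L}\mathbb I_{|f|\le\sigma}\big]\le\kappa(L^2+2Lbe^b)\,m\theta=\frac{\eta m\theta}2 .
$$

Adding the three contributions proves the bound on the gap. For the second assertion,
$$
P(f\ge-\sigma)-\mu\le P(|f|\le\sigma)+P(f>\sigma,\ f^*\le0)\le2Lb\,m\theta+\frac{\eta m\theta}4\le3Lb\,m\theta .\qquad∎
$$

### A.3 Gaussian estimates

*Proof of Lemma 7.* We have $\varphi(t^*+y)=\varphi(t^*)e^{-t^*y-y^2/2}$ and $s\ge1+t^*$. Hence
$$
\varphi(t^*+y)\le e^2\varphi(t^*)e^{-y^2/2}\ \ \text{for }y\ge-2/s,\qquad
\varphi(t^*+y)\ge e^{-2}m\ \ \text{for }|y|\le2/s. \tag{6}
$$

**Part 1.** Condition on $f(x)=z$ and write $x=(t+z)w+x^\perp$. Note that $(w-w^*)\cdot w=\|w-w^*\|^2/2\le\theta^2/2$ and $|t|\le s$. Therefore
$$
|G|\le\frac\theta2|t+z|+1+|W|\le\frac32+\frac{\theta|z|}2+|W|, \tag{7}
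$$
where $W=(w-w^*)\cdot x^\perp/\theta$ is a centered normal variable of variance at most one, independent of $f(x)$. In particular, $\mathbb Ee^{|W|}\le2e^{1/2}$.

For $z\ge-b\theta$, the number $y=z+t-t^*$ satisfies $y\ge-2/s$ and $|z|\le|y|+1$. By (6), (7) and $\theta\le1$,
$$
\varphi(t+z)\,\mathbb E\big[e^{|G|}\mid f=z\big]\le2e^{9/2}e^{|y|/2-y^2/2}\varphi(t^*)\le4e^{37/8}m\le500\,m .
$$
Integrating over $z\in I$ proves (2) for $F=f$. For $F=f^*$, the same argument applies with $x=(t^*+z)w^*+x^\perp$ and $y=z$.

**Part 2.** Write $H=\{w\cdot x>t\}$, allowing $t=\pm\infty$. If $|t-t^*|>\theta/8$, then (6) gives
$$
P(H\triangle H^*)\ge|P(H)-P(H^*)|\ge e^{-2}m\theta/8>m\theta/400 .
$$
Thus $|t-t^*|\le\theta/8$.

Suppose that $\|w-w^*\|>\theta$. Write $w=w^*\cos\omega+u\sin\omega$, with $\omega\in[0,\pi]$ and $u$ a unit vector orthogonal to $w^*$. Consider
$$
E=\{x:\ \theta/8\le f^*(x)\le\theta/4,\ u\cdot x\le-1\}\subseteq H^* .
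$$
If $\omega\le\pi/2$, then $\sin\omega\ge\|w-w^*\|/\sqrt2>\theta/2$. On $E$ this gives $w\cdot x\le t^*+\theta/4-\theta/2<t$.

If $\omega>\pi/2$, then on $E$ we have $w\cdot x\le-(|\cos\omega|+\sin\omega)\,\theta/8\le-\theta/8\le t$.

In both cases $E\subseteq H^*\setminus H$. By (6),
$$
P(E)\ge(\theta/8)\,e^{-2}m\,\Pr[Z\le-1]>m\theta/400,
$$
a contradiction. ∎

### A.4 Gaussian benchmarks of mass greater than one half

We complete the proof of Theorem 8 for $t^*<0$ and $\beta>0$. The same iteration works, with a modified family above the band. The modification is needed because the Gaussian density now increases as one moves from the boundary into $H^*$.

**Reduction to a constant-degree first round.** The value $|t^*|$ is not controlled by $\alpha$, so we cannot use $\mathcal P_{2n}$ with $n\approx|t^*|^2$. We instead use the following direct construction, which avoids the iteration's first round and needs only affine functions.

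Put $T=|t^*|$. If $1-\mu\le\epsilon/4$, the constant rule $1$ has error at most $\beta+\epsilon/4$ and suffices. Thus we may assume $T\le\sqrt{2\log(4/\epsilon)}$. We reduce to the case already proved by reweighting the inputs so that the benchmark passes close to the center of the distribution. Such a reweighting requires a predictor within $O(1/(1+T))$ of $f^*$. For $\beta=0$, the quadratic program in the main proof makes it unnecessary. For $\beta>0$ and unbounded $T$, we do not know how to find this predictor in time independent of $T$.

**Scope of Theorem 8 for $\beta>0$.** For this reason, when $\beta>0$, Theorem 8 and Corollary 11 are asserted only for benchmarks of *bias* at least $\alpha$, that is, with $\mu\in[\alpha,1-\alpha]$, as in Theorem 9. In Corollary 11, the infimum defining $\mathrm{opt}$ is over these halfspaces. The case $\beta=0$, and hence Corollary 10, needs no upper bound on $\mu$. We now prove the remaining range, $1/2<\mu\le1-\alpha$, in which $T\le\sqrt{2\log(1/\alpha)}$ and no reweighting is needed.

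**Additional runs.** For each pair $(m,s)$, we make a second run with $\theta_0=1/(bs)$ and $\mathcal R_0=\mathcal P_{2n}$, now taking $n=\lceil(140bs/\eta)^2\rceil$. In later rounds, we enlarge $\mathcal R(f,\sigma,k)$ by allowing a separate polynomial of degree at most $2s^2$, divided by $f^{2s^2}$, on the region $\{f>1/s\}$. Precisely, the quadratic term $p_1/f^2$ is used on $\{\sigma<f\le1/s\}$, and the new term on $\{f>1/s\}$ is replaced by any sum $\sum_{i=1}^{s^2}p_{(i)}/f^{2i}$ with $\deg p_{(i)}\le2i$, chosen separately on each of the regions
$$
S_i=\{i/s<f\le(i+1)/s\}\quad(1\le i<s^2),\qquad S_{s^2}=\{f>s\}.
$$
These spaces have dimension $d^{O(s^2)}=d^{O(\log(1/\alpha))}$. We may enlarge $b$ by an absolute factor, adjusting $\kappa$ and $k$ as in Lemma 4. Consider the run with $m\le\varphi(T)\le2m$ and $1+T\le s\le2+T$.

**Condition (C).** Lemma 7(2) holds for $t^*<0$ by taking complements, so the earlier verification applies.

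**Condition (B).** For $|y|\le3/s$ we have $\varphi(t^*+y)\le e^3\varphi(T)$. The computation in Lemma 7(1) therefore gives (2), with an absolute constant $L$, for intervals contained in $[-1/s,1/s]$. We use this $L$ in the additional runs. Take $g$ as in Lemma 4 on $\{f\le1/s\}$, and put $g=1-(\theta G/f)^{2i}$ on $S_i$. As before, $g\le\mathbb I_{H^*}$. The band and the region $\{\sigma<f\le1/s\}$ contribute at most $\eta m\theta/2+O(m\theta/b)$.

Below the band, a point of $H^*$ has $\theta|G|\ge|f|$. Lemma 7(1), applied to $-f$ and $-f^*$, bounds the probability of these points by $\mathbb E[\theta^2G^2f^{-2}\,\mathbb I_{f<-\sigma}]=O(m\theta/b)$.

For the regions $S_i$, we claim that
$$
\mathbb E[e^{|G|}\mathbb I_{S_i}]\le C_3\,m\,e^{2i}/s
$$
for an absolute constant $C_3$. For $i<s^2$, the density of $f$ on $S_i$ is $O(me^{i})$ and the region has width $1/s$. Also $\theta|z|\le1$ there, so (7) gives the claim. For $i=s^2$, (7) gives $\mathbb Ee^{|G|}=O(1)$, while $me^{2s^2}/s$ is bounded below by an absolute constant.

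On $S_i$ we have $f\ge i/s$ and $G^{2i}\le(2i/e)^{2i}e^{|G|}$. Since $s\theta\le1/b$, these regions contribute at most
$$
\sum_{i\ge1}\Big(\frac{2s\theta}{e}\Big)^{2i}\frac{C_3me^{2i}}s=\frac{C_3m}s\sum_{i\ge1}(2s\theta)^{2i}=O(ms\theta^2)=O(m\theta/b).
$$
For a large absolute $b$, the total gap is at most $\eta m\theta$. The same bounds control $P(f>\sigma,\ f^*\le0)$, so $P(f\ge-\sigma)-\mu\le3Lb\,m\theta$. This proves (B).

**Condition (A).** The interval $[t^*,t^*+9/\sqrt n]$ lies in $[-\sqrt{2n},\sqrt{2n}]$, so the proof of Lemma 3 applies. On this interval $\varphi\le e^2\varphi(T)\le2e^2m$. Hence
$$
\Gamma(\mathcal R_0,H^*)\le18e^2m/\sqrt n\le\eta m\theta_0 .
$$
Finally, $P(\operatorname{supp}\mathcal R_0)-\mu=1-\mu\le8m/s\le3Lb\,m\theta_0$.

The proof of Proposition 5 uses the spaces only through adequacy, so it applies to these runs. We take $K$ to be the larger of its values for the two kinds of runs. ∎

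### A.5 Log-concave marginals

Throughout this subsection, $P$ is isotropic log-concave and $\mu\in[\alpha,1-\alpha]$. We set $m=1$ and $\theta_0=2/\sqrt\alpha$. Chebyshev's inequality gives $|t^*|\le1/\sqrt\alpha$, so $\operatorname{dist}(f_0,f^*)\le\theta_0$.

There is an absolute constant $L\ge1$ such that
$$
\mathbb E\big[e^{|G|/L}\,\mathbb I_{F\in I}\big]\le L|I| \tag{8}
$$
for every predictor $F$, every interval $I$, and every affine $G$ with $\|\nabla G\|\le1$ and $|G(0)|\le1$. To see this, project onto a plane containing $\nabla F$ and $\nabla G$. There $|G(y)|\le1+\|y\|$. For $L\ge2C_1$, (F4) bounds the integrand by a constant times $e^{-\|y\|/(2C_1)}$, whose integral over a strip of width $|I|$ is $O(|I|)$.

The next lemma shows that agreement near the boundary determines the predictor.

**Lemma 13.** *There is $c=c(\alpha)>0$ such that the following holds for $0<\theta\le\theta_0$. Suppose that an affine function $f'$ satisfies*
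$$
P\big(\mathbb I_{f'>0}\ne\mathbb I_{f^*>0},\ |f^*|\le\theta\big)<c\theta .
$$
*Then $f'$ is nonconstant and $\operatorname{dist}(f'/\|\nabla f'\|,f^*)\le\theta/2$.*

*Proof.* Work with the marginal on a plane containing $w^*$ and $\nabla f'$. Put $D=\sqrt{8/\alpha}$.

*A square on the boundary.* For this step we may assume $t^*\ge0$, replacing $f^*$ by $-f^*$ if necessary. By (8) and Markov's inequality, the set $\{f^*>\alpha/(4L),\ \|y\|\le D\}$ has mass at least $\alpha/2$. It therefore contains a point $y_1$ of density at least $\alpha/(2\pi D^2)$.

The segment from $0$ to $y_1$ meets $\{f^*=0\}$ at a point $y_0=(1-\nu)y_1$, where
$$
\nu=\frac{f^*(y_1)}{w^*\cdot y_1}\ge\frac\alpha{4LD}.
$$
The disc of radius $\nu/9$ about $y_0$ lies in the convex hull of $y_1$ and $\{\|y\|\le1/9\}$. By (F4) and log-concavity, the density on it is at least $\min\{1/C_1,\alpha/(2\pi D^2)\}$.

Use coordinates $y=y_0+zw^*+vu$, where $u$ is a unit vector orthogonal to $w^*$, so that $f^*(y)=z$. We have shown that, for some $\rho=\rho(\alpha)\in(0,1]$, the density is at least $\rho$ on the square $|z|,|v|\le\rho$.

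*Five test rectangles.* Set
$$
\Delta=\frac{\rho\theta}{8(D+2)\theta_0},\qquad c=\frac{\rho^3}{16(D+2)\theta_0}.
$$
Consider the four rectangles with $z\in(0,\Delta]$ or $z\in[-\Delta,0)$, and $v\in[\rho/2,\rho]$ or $v\in[-\rho,-\rho/2]$. Add a fifth, with $z\in(\Delta,2\Delta]$ and $|v|\le\rho/2$.

All five lie in the square and in $\{|f^*|\le\theta\}$. Each has mass at least $\Delta\rho^2/2=c\theta$. Each therefore contains a point at which $\mathbb I_{f'>0}=\mathbb I_{f^*>0}$.

In particular, $f'$ is nonconstant, and we normalize it as $w'\cdot y-t'$. The first four points give zeros $y_+$ and $y_-$ of $f'$ in the square, both with $|z|\le\Delta$, and with $v\ge\rho/2$ and $v\le-\rho/2$ respectively. Since $w'\cdot(y_+-y_-)=0$, we obtain $|w'\cdot u|\le2\Delta/\rho$.

The fifth point is reached from a point of the segment $[y_-,y_+]$ by moving in the direction $w^*$, and $f'$ is positive there. Thus $w'\cdot w^*>0$. It follows that
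$$
\|w'-w^*\|\le\sqrt2\,|w'\cdot u|\le3\Delta/\rho\le\theta/2
$$
and
$$
|t'-t^*|\le\|w'-w^*\|\,\|y_+\|+\Delta\le3\Delta(D+2)/\rho+\Delta\le\theta/2 .\qquad∎
$$

*Proof of Theorem 9.* **The refitting procedure.** Take $c$ from Lemma 13. Choose $b'\ge1$ with $2Le^{-(b'-1)/L}\le c/2$, and let $\tau=c/(16L)$.

On input $(h,f,\theta)$, give each fresh $x$ the label $Y=+1$ with probability $h(x)$, and $Y=-1$ otherwise. Let $B=\{|f|\le b'\theta\}$. Consider the convex objective and feasible set
$$
\Psi(f')=\mathbb E\Big[\mathbb I_B\Big(1-\frac{Yf'(x)}{\tau\theta}\Big)_+\Big],\qquad
\mathcal C=\{f+\theta G:\ G\text{ affine},\ \|\nabla G\|\le1,\ |G(0)|\le1\}.
$$
In terms of the coefficients of $G$, the stochastic subgradients have second moment at most $(d+1)/\tau^2$, and the feasible set has constant diameter. Projected stochastic subgradient descent with averaging therefore has expected suboptimality $O(\sqrt{d/n}/\tau)$ after $n$ steps (Nemirovski et al., 2009).

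By Markov's inequality, in time $\mathrm{poly}(d,1/c,1/\theta,1/\delta)$ we obtain $\hat f\in\mathcal C$ that is within $c\theta/8$ of optimal, with probability at least $1-\delta$. The procedure returns $\hat f/\|\nabla\hat f\|$.

**Condition (C).** Suppose that $\operatorname{dist}(f,f^*)\le\theta\le\theta_0$, which also holds in round $0$. Suppose also that $\mathbb E|h-\mathbb I_{H^*}|\le6\eta\theta$. Then $f^*\in\mathcal C$. Let $\Psi^*$ be the objective with $Y$ replaced by $Y^*=2\mathbb I_{H^*}-1$. We have $\Pr[Y\ne Y^*]\le6\eta\theta$.

For $f'=f+\theta G\in\mathcal C$, inequality (8) gives
$$
\mathbb E[f'^2\,\mathbb I_B]\le2\theta^2\,\mathbb E[(b'^2+G^2)\mathbb I_B]\le C_2^2\theta^3,\qquad C_2^2:=4Lb'(b'^2+2L^2).
$$
By the Cauchy–Schwarz inequality,
$$
|\Psi(f')-\Psi^*(f')|\le\frac2{\tau\theta}\,\mathbb E\big[|f'|\,\mathbb I_B\,\mathbb I_{Y\ne Y^*}\big]\le\frac{5C_2\sqrt\eta}{\tau}\,\theta .
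$$
Choose $\eta\le1/6$, depending only on $\alpha$, so that this is at most $c\theta/16$.

By (8), $\Psi^*(f^*)\le P(|f^*|\le\tau\theta)\le2L\tau\theta=c\theta/8$. Hence $\Psi^*(\hat f)\le3c\theta/8$. The hinge loss is at least one wherever $\mathbb I_{\hat f>0}\ne\mathbb I_{f^*>0}$, so the disagreements within $B$ have probability at most $3c\theta/8$.

Applying (8) with $G=(f-f^*)/\theta$ also gives
$$
P(|f^*|\le\theta,\ x\notin B)\le P(|f^*|\le\theta,\ |G|>b'-1)\le2L\theta e^{-(b'-1)/L}\le c\theta/2 .
$$
The disagreements within $\{|f^*|\le\theta\}$ therefore have probability less than $c\theta$, and Lemma 13 proves (C).

**Conditions (A) and (B).** With $L$ and $\eta$ fixed, take $b$ and $k$ from Lemma 4. Let $K=3Lb$ and $\mathcal R_0=\mathcal R(f_0,b\theta_0,k)$. Inequality (8) implies (2) whenever $\operatorname{dist}(f,f^*)\le\theta$, so Lemma 4 gives both (A) and (B).

Proposition 5 and Lemma 6 now give (1) with $C_\alpha=(K+1)/\eta$. There are $O(\log(\theta_0/\epsilon))$ rounds. Each takes time polynomial in $(d+1)^{\max\{k,2\}}$ and $1/\epsilon$, up to a factor depending only on $\alpha$. Since $d\ge2$, that factor is absorbed in $d^{k_\alpha}$. ∎
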